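# Nested moment-based ambiguity sets: a sharp π/2 penalty in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust MPC can learn online without losing recursive feasibility if each new ambiguity set lies inside the previous one. We determine what this costs when the sets are spectral-norm balls around a moment matrix. We assume a large dimension, a large initial sample, known variance bounds, and noise that is spread over many directions. A confidence ball based on $M$ samples then needs radius $2\sigma/\sqrt M$ to leading order in the worst case, where $\sigma^2$ bounds the matrix variance. For nested balls the constant $2$ becomes exactly $\pi$. A randomized update that clips eigenvalues attains every constant above $\pi$ over an infinite horizon, up to an iterated-logarithm deviation term. On an explicit family of bounded disturbances, no nested update attains a constant below $\pi$, and updates that accept or reject the empirical moment need at least $6.66$.

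## I. Introduction

*Distributionally robust* controllers protect against every distribution in an *ambiguity set*, so they improve when data allow that set to shrink. Coppens and Patrinos [1] build an MPC scheme on the sets
$$\mathcal A_\beta(\hat C)=\{\mu\in\mathcal P(\mathcal W):\ \|\mathbb E_\mu[X(w)]-\hat C\|_2\le\beta\},\tag{1}$$
where $X(w)$ is a weighted outer product of the disturbance in homogeneous coordinates. Their recursive feasibility theorem assumes that the sets are *nested*: each update must be a subset of its predecessor [1, (A2)]. They enforce this by proposing a ball around the empirical moment and rejecting it unless it fits inside the current one [1, App. D].

This raises the question of *how small nested sets of the form (1) can be*. The center of a nested ball can move only as far as its radius shrinks. The radius must therefore pay for all future corrections of the center, and not just for the present error.

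We answer the question for large initial samples, in the high-dimensional regime where the matrix concentration bounds of [2] give the radius $2\sigma/\sqrt M$. The contributions are: *(i)* a nested update with radius $(\pi+o(1))\sigma/\sqrt M$ plus a deviation term, valid at all times and for every covariance structure in this regime; *(ii)* a family of bounded disturbances on which no nested update improves on $\pi$, even with data-dependent radii; and *(iii)* a lower bound of $6.66$ on the same family for accept/reject updates, however their radii are tuned.

Time-uniform spectral-norm balls were constructed in [3]–[5], and time-uniform ambiguity sets for finite support in [6], without a nestedness requirement. Running intersections, as used in [7], are nested but are no longer of the form (1), and each retained ball enlarges the control problem. We are not aware of earlier work on the optimal radius of nested spectral-norm balls.

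Our problem is a matrix relative of the bounded-velocity follower problem [8]. Large matrix control problems are studied in [9], and control of the Dyson equation with quadratic cost in [10]. Our upper bound uses a comparison argument for the Dyson flow (cf. [11]), strong asymptotic freeness [2], and geometric epochs as in [3]. Our lower bound follows Pisier's idea of controlling a martingale through a more convex norm [12].

After the preliminaries below, Section II states the results. Section III constructs the update and Section IV proves the lower bound.

### A. Notation and preliminaries

We write $\mathbb S^d$ for the symmetric $d\times d$ matrices, with spectral norm $\|\cdot\|_2$ and Frobenius norm $\|\cdot\|_F$. For $A\in\mathbb S^{n+1}$, $[A]_m$ is the upper-left $n\times n$ block and $[A]_c$ the last diagonal entry. Let $[x]_+=\max(x,0)$ and
$$\operatorname{clip}_b(x)=\max(-b,\min(x,b)),\qquad \operatorname{shr}_b(x)=x-\operatorname{clip}_b(x).$$
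Both functions act on self-adjoint matrices and operators through the spectrum. The Hilbert transform is $\mathcal Hf(x)=\mathrm{p.v.}\!\int f(y)(x-y)^{-1}dy$.

*a) Random matrices.* For random $H\in\mathbb S^d$ let $v(H)^2=\sup_{\|A\|_F\le1}\operatorname{Var}(\operatorname{tr}AH)$. A *GOE matrix* $G\in\mathbb S^n$ is $\sqrt{2/n}$ times a standard Gaussian vector of $(\mathbb S^n,\|\cdot\|_F)$. It satisfies $\|G\|_2\to2$ in probability.

*b) Free probability.* Let $g_0,g_1,\dots$ be free standard semicircular elements of a von Neumann algebra with faithful trace $\tau$ [13, Ch. 5]. We use the following theorem.

**Fact 1** ([2, Thm. 2.10]). *For each $N$, let $H_0,\dots,H_{L-1}$ be independent centered Gaussian self-adjoint matrices of dimension $d\ge N$. Suppose that $\|\mathbb EH_k^2-I\|_2\to0$ and $v(H_k)(\log d)^{3/2}\to0$ as $N\to\infty$. Then $\|p(H_0,\dots,H_{L-1})\|_2\to\|p(g_0,\dots,g_{L-1})\|$ a.s. for every noncommutative polynomial $p$.*

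## II. Nested ambiguity

### A. Learning schemes

Let $\mathcal W\subset\mathbb R^{n}$ be compact, $X:\mathcal W\to\mathbb S^d$ continuous, and $C(\mu)=\mathbb E_\mu[X]$. The disturbances $w_0,w_1,\dots$ are i.i.d., and $\bar C_M$ is the mean of $X$ over the first $M$ of them. Their distribution is known to lie in
$$\mathcal U(\sigma,v)=\{\mu\in\mathcal P(\mathcal W):\ \mathbb E_\mu[(X-C(\mu))^2]\preceq\sigma^2I,\ \ v(X)\le v\}.$$
We always have $\mathbb E_\mu[(X-C(\mu))^2]\preceq d\,v(X)^2I$, so assuming $\sigma\le v\sqrt d$ loses nothing.

**Definition 1.** A *learning scheme* is a sequence $\mathcal A_M=\mathcal A_{\hat\beta_M}(\hat C_M)$, $M\ge M_0$, where $(\hat C_M,\hat\beta_M)$ is a measurable function of the first $M$ samples and an independent random seed. It is *nested* if $\mathcal A_{M+1}\subseteq\mathcal A_M$ for every realization. A nested scheme is of *accept/reject type* if $\hat C_{M_0}=\bar C_{M_0}$ and $\hat C_{M+1}\in\{\hat C_M,\bar C_{M+1}\}$.

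**Example 1.** As in [1], let $\mathcal W$ be the Euclidean ball of radius $r$ in $\mathbb R^n$, and let $X(w)=(w,\gamma)(w,\gamma)^\top$. Here $d=n+1$, and $\gamma$ is the weight $cr$ of [1]. We take $r^2=3n$ and $0<\gamma\le1$.

Under $\mu_0$, let the coordinates of $w$ be independent, equal to $0$ with probability $2/3$ and to each of $\pm\sqrt3$ with probability $1/6$. Their first four moments are Gaussian, so
$$\xi=(ww^\top-I)/\sqrt n$$
has the mean and covariance of a GOE matrix. Moreover, $v(X)^2=2$ and
$$\mathbb E[(X-C(\mu_0))^2]=\operatorname{diag}\big((n+1+\gamma^2)I,\ \gamma^2n\big).$$
Hence $\mathcal U_n:=\mathcal U(\sqrt{n+3},\sqrt3)$ contains a neighborhood of $\mu_0$.

### B. The optimal radius

For $\delta\in(0,1)$ define $\ell_M^2=1+\log(1/\delta)+\log\log(eM/M_0)$.

**Theorem 1.** *For every $\kappa>\pi$ there are $\varepsilon,K>0$, depending only on $\kappa$, with the following property. Assume $d\ge2$ and*
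$$\sigma d^{-1/2}\le v\le\varepsilon\sigma(\log d)^{-3/2},\tag{2}$$
*and let $M_0$ be large enough in terms of $\kappa$, $d$, $\delta$ and $\max_{\mathcal W}\|X\|_2/\sigma$. Then there is a nested scheme with nonempty sets such that, for every $\mu\in\mathcal U(\sigma,v)$,*
$$\mathbb P\Big[\mu\in\mathcal A_M\ \text{ and }\ \hat\beta_M\le\frac{\kappa\sigma+Kv\ell_M}{\sqrt M}\quad\forall M\ge M_0\Big]\ge1-\delta.\tag{3}$$
*If nestedness is not required, the same holds for every $\kappa>2$.*

**Theorem 2.** *In Example 1, and for a given class of schemes, let*
$$p_n=\limsup_{M_0\to\infty}\ \sup_{\text{schemes}}\ \inf_{\mu\in\mathcal U_n}\ \mathbb P\Big[\mu\in\mathcal A_M\ \text{ and }\ \hat\beta_M\le\kappa\sqrt{n/M}\quad\forall M\in[M_0,TM_0]\Big].\tag{4}$$
*In each of the following cases there is a $T$, depending only on $\kappa$, such that $p_n\to0$ as $n\to\infty$:*

*(i) $\kappa<2$, for all schemes;*

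*(ii) $\kappa<\pi$, for nested schemes;*

*(iii) $\kappa<\kappa_\star:=2\big(\tfrac{1+\sqrt5}{2}\big)^{5/2}\approx6.66$, for accept/reject schemes.*

The two theorems match. The class $\mathcal U_n$ satisfies (2) for large $n$, with $\sigma\sim\sqrt n$, while $Kv\ell_M$ stays bounded on $[M_0,TM_0]$. So the optimal constant is $\pi$ with nestedness and $2$ without it. The statements about the constant $2$ follow from standard tools and serve as the benchmark.

**Remark 1.** The scheme of Theorem 1 satisfies assumption (A2) of [1] for every realization. Each of its sets is a single ball, so the semidefinite program of [1] keeps its size.

**Remark 2.** The constants are asymptotic, and we do not optimize $M_0$. For fixed $d$, the term $Kv\ell_M$ takes over once $\log\log(M/M_0)$ is of order $\sigma^2/v^2$. We claim no optimality for $K$, nor outside the regime (2).

### C. The critical profile

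The following picture motivates the proofs but is not used in them. Consider the gap $\sqrt M(\bar C_M-\hat C_M)/\sigma$ in the time scale $\log M$. If its eigenvalues have density $f$, then rescaling and eigenvalue repulsion move an eigenvalue $x$ at velocity $x/2+\mathcal Hf(x)$. Nestedness allows a correction at speed $\kappa/2$. We therefore need $|x+2\mathcal Hf(x)|\le\kappa$ on the support of $f$.

Up to dilation by two, the best such density is $\rho$ below, and $h$ certifies its optimality. For $|x|<1$ let
$$\rho(x)=\frac2\pi\Big(\operatorname{arcosh}\frac1{|x|}-\sqrt{1-x^2}\Big),\qquad h(x)=\frac{x}{2\sqrt{1-x^2}},$$
with both zero elsewhere. Put $q(x,y)=h(x)\rho(y)-h(y)\rho(x)$.

**Lemma 1.** *(i) The function $\rho$ is a probability density. We have $\mathcal H\rho(x)=\pi\operatorname{sign}x-2x$ a.e. on $[-1,1]$, and $0\le\mathcal H\rho\le\pi-2$ on $(1,\infty)$.*

*(ii) The ratio $h/\rho$ is nondecreasing on $(-1,1)$, so $q(x,y)\ge0$ for $x>y$. Also $\int|h|=1$. For every bounded nondecreasing $\lambda$,*
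$$\iint_{x>y}\frac{q(x,y)}{x-y}=\frac\pi2,\qquad \iint_{x>y}q(x,y)\frac{\lambda(x)-\lambda(y)}{(x-y)^2}\le2\int h\lambda.\tag{5}$$

*Proof.* See Appendix A. ∎

## III. Spectral clipping

We first show that any estimator with a short path yields nested balls. We then construct such an estimator by clipping eigenvalues.

### A. From short paths to nested balls

**Lemma 2.** *Let $\beta_M$ be nonincreasing and $Y_M\in\mathbb S^d$. Set $\hat C_{M_0}=Y_{M_0}$ and*
$$\hat C_{M+1}=\hat C_M+\operatorname{clip}_{\beta_M-\beta_{M+1}}(Y_{M+1}-\hat C_M).\tag{6}$$
*Then the sets $\mathcal A_{\beta_M}(\hat C_M)$ are nested. Suppose also that $Y_M\to C$ and that $V_M:=\sum_{i\ge M}\|Y_{i+1}-Y_i\|_2\le\beta_M$ for all $M$. Then $\|\hat C_M-C\|_2\le\beta_M$ for all $M$.*

*Proof.* The center moves by at most $\beta_M-\beta_{M+1}$, which gives nestedness. Let $e_M=\|Y_M-\hat C_M\|_2$. Then $e_{M+1}=[\|Y_{M+1}-\hat C_M\|_2-\beta_M+\beta_{M+1}]_+$, so
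$$e_{M+1}+V_{M+1}\le\max\{V_{M+1},\ e_M+V_M-\beta_M+\beta_{M+1}\}.$$
By induction, $e_M+V_M\le\beta_M$. Finally, $\|Y_M-C\|_2\le V_M$. ∎

### B. The clipped recursion

For $s\in(0,1)$ and $b>0$, define $Z_k=Z_k(H_0,\dots,H_{k-1})$ by
$$Z_0=0,\qquad Z_{k+1}=s^{-1}\operatorname{shr}_b\big(Z_k+\sqrt{1-s^2}\,H_k\big).\tag{7}$$
This will be the normalized gap when the sample count grows by a factor $s^{-2}$ per step.

**Lemma 3.** *Let $\kappa>\pi$ and $b=\kappa(1-s)$. If $s$ is close enough to one, then $\|Z_k(g_0,\dots,g_{k-1})\|\le3$ for all $k$.*

*Proof.* For symmetric, compactly supported laws, write $\nu\preceq\nu'$ if
$$D_\theta(\nu):=\int[|x|-\theta]_+\,d\nu\le D_\theta(\nu')\qquad\forall\theta\ge0.$$
On such laws this is the convex order. Let $\nu_t$ be the law of $z+\sqrt t\,g$, where $z\sim\nu$ and $g$ is a standard semicircular element free from $z$. Since $g_k$ is free from $Z_k$, recursion (7) acts on laws by a map $\Psi$. This map preserves symmetry and satisfies
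$$D_\theta(\Psi\nu)=s^{-1}D_{s\theta+b}(\nu_{1-s^2}).\tag{8}$$

*I: $\Psi$ is monotone.* Let $\nu\preceq\nu'$. By Strassen's theorem [15] there are classical random variables $z\sim\nu$ and $z'\sim\nu'$ with $\mathbb E[z'\mid z]=z$. Take $g$ free from the pair $(z,z')$. By freeness, the conditional expectation onto the von Neumann algebra generated by $z$ and $g$ maps $z'+\sqrt t\,g$ to $z+\sqrt t\,g$. It contracts both the operator norm and the trace norm. Since
$$\tau[|y|-\theta]_+=\min\{\tau|y-u|:\ u=u^*,\ \|u\|\le\theta\}$$
for self-adjoint $y$, we obtain $\nu_t\preceq\nu'_t$. Then (8) gives $\Psi\nu\preceq\Psi\nu'$.

*II: Some $\nu$ supported in $[-3,3]$ satisfies $\Psi\nu\preceq\nu$.* Pick $\eta\in(0,1)$ with $\pi+2\eta<\kappa$. Let $\nu$ be the convolution of $\tfrac12\rho(\cdot/2)$ with a smooth even probability density supported in $[-\eta,\eta]$. This convolution commutes with $\mathcal H$ and fixes the function $x$. Hence Lemma 1(i) gives
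$$|x+2\mathcal H\nu(x)|\le\pi+2\eta\qquad\text{on }\operatorname{supp}\nu.\tag{9}$$

On the upper half-plane, the Cauchy transform $\mathsf G_t(\zeta)=\int(\zeta-y)^{-1}d\nu_t(y)$ satisfies $\mathsf G_t(\zeta)=\mathsf G_0(\zeta-t\mathsf G_t(\zeta))$ [14]. Both $\mathsf G_0$ and $\mathsf G_0'$ are bounded there, because $\nu$ has a smooth, compactly supported density. For small $t$, the identity therefore shows that $\mathsf G_t(\zeta)$ is bounded and Lipschitz in $(t,\zeta)$. It also gives $\partial_t\mathsf G+\partial_\zeta(\mathsf G^2/2)=0$.

Taking imaginary parts of boundary values yields $\partial_t\nu_t+\partial_x(\nu_t\mathcal H\nu_t)=0$. The velocity $\mathcal H\nu_t=\operatorname{Re}\mathsf G_t$ is bounded and Lipschitz in $(t,x)$. So $\nu_t$ is the image of $\nu$ under the associated flow, which satisfies
$$\Phi_t(x)=x+t\,\mathcal H\nu(x)+O(t^2)$$
uniformly in $x$. Take $t=1-s^2$, so that $1-s=t/2+O(t^2)$. For $s$ near one and $x\in\operatorname{supp}\nu$, (9) gives
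$$|\Phi_t(x)-sx|\le(\pi+2\eta)(1-s)+O(t^2)\le b.$$
Thus $|s^{-1}\operatorname{shr}_b(\Phi_t(x))|\le|x|$, and $\Psi\nu\preceq\nu$.

*III: Conclusion.* The law of $Z_0$ is dominated by $\nu$. By I and II, so is the law of every $Z_k$. Since $D_3(\nu)=0$ and $\tau$ is faithful, $\|Z_k\|\le3$. ∎

**Lemma 4.** *Fix $s,b$ as in Lemma 3 and an integer $L\ge1$. There are $\varepsilon_0,\Lambda>0$ with the following property. Let $d\ge2$, and let $H_0,\dots,H_{L-1}$ be independent copies of a centered Gaussian $H\in\mathbb S^d$ with $\|\mathbb EH^2-I\|_2\le\varepsilon_0$ and $v(H)(\log d)^{3/2}\le\varepsilon_0$. Then*
$$\mathbb P\big[\|Z_L\|_2>4+\Lambda v(H)t\big]\le e^{-t^2/2}\qquad\forall t\ge0.$$

*Proof.* The map $\operatorname{shr}_b$ is $1$-Lipschitz in Frobenius norm. So $\|Z_L\|_2$ is $\Lambda$-Lipschitz in $(H_0,\dots,H_{L-1})$, with $\Lambda=s^{-L}\sqrt L$. By Gaussian concentration it suffices to show that its median is at most $4$.

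Suppose this fails along a sequence with $\varepsilon_0\to0$. Since $1-\varepsilon_0\le d\,v(H)^2$, we have $d\to\infty$, and Fact 1 applies along a subsequence. By polynomial approximation, its conclusion extends to expressions built with continuous functional calculus. Hence $\|Z_L\|_2\to\|Z_L(g_0,\dots,g_{L-1})\|\le3$ a.s., a contradiction. ∎

### C. Proof of Theorem 1

The claim for $\kappa>2$ is proved in Appendix B. Let $\kappa>\pi$, write $C=C(\mu)$, and rescale $X$ so that $\sigma=1$. Choose $\kappa'\in(\pi,\kappa)$. Then choose $s$ near one and $L$ large, such that Lemma 3 holds with $b=\kappa'(1-s)$ and
$$s^{-3}\Big(\kappa'+\frac5{L(1-s)}\Big)\le\kappa.\tag{10}$$
Below, $K$ denotes constants that depend only on $\kappa$.

*I: Equalizing the variance.* Let $S=\mathbb E[(X-C)^2]\preceq I$. Since $X$ is bounded, a fixed number $M'$ of initial samples gives an estimate $0\preceq\hat S\preceq I$ such that $\|\hat S-S\|_2\le\varepsilon_0$ with probability at least $1-\delta/3$, uniformly in $\mu$. We condition on these samples and assume this event.

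Let $Q=s^{-2}I-\hat S$, with eigenvalues $Q_i\in[s^{-2}-1,s^{-2}]$. In an eigenbasis of $Q$, let $\Gamma$ be symmetric with independent centered Gaussian entries of variance $Q_iQ_j/\operatorname{tr}Q$ for $i\le j$. Then $\mathbb E\Gamma^2=Q$ and $v(\Gamma)^2\le K/d\le Kv^2$.

Using the seed, add independent copies of $\Gamma$ to the remaining data: $\tilde X_i=X(w_{M'+i})+\Gamma_i$. These matrices are i.i.d. with mean $C$. Let $H$ be centered Gaussian with the covariance of $s\tilde X_0$. Then $\mathbb EH^2-I=s^2(S-\hat S)$ and $v(H)\le Kv$. So Lemma 4 applies to $H$ if $\varepsilon$ in (2) is small.

*II: Staggered restarts.* Let $N=M_0-M'$. For $k\ge-L$ put $N_k=\lfloor Ns^{-2k}\rfloor$ and $\alpha_k=s^{k-1}/\sqrt N$. Let $m_k$ be the mean of the first $N_k$ matrices $\tilde X_i$, and set
$$\hat H_k=\frac{m_{k+1}-m_k}{\alpha_k\sqrt{1-s^2}}.$$
At each epoch $j$ we start a tracker $Y^j$, and for $k\ge0$ we average the latest $L$ trackers:
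$$Y^j_j=m_j,\qquad Y^j_{k+1}=Y^j_k+\operatorname{clip}_{b\alpha_k}(m_{k+1}-Y^j_k),\qquad \bar Y_k=\frac1L\sum_{j=k-L+1}^kY^j_k.$$
The gap $(m_k-Y^j_k)/\alpha_k$ follows (7), driven by $\hat H_j,\hat H_{j+1},\dots$. From $k$ to $k+1$, each tracker moves by at most $b\alpha_k$, and the oldest is then replaced by $m_{k+1}$. Hence
$$\|\bar Y_{k+1}-\bar Y_k\|_2\le\alpha_k(b+\zeta_k/L),\qquad \zeta_k:=\|Z_L(\hat H_{k-L+1},\dots,\hat H_k)\|_2.\tag{11}$$
Also $\|m_k-Y^j_k\|_2\le\sum_{i=j}^{k-1}\|m_{i+1}-m_i\|_2$. So $\bar Y_k\to C$ a.s., by the law of large numbers.

*III: Cost of a restart.* We claim that
$$\mathbb P[\zeta_k>5+Kvt]\le e^{-t^2/2}+O(N_k^{-1/2}).\tag{12}$$
The implied constant may depend on $\kappa$, $d$ and $\max\|X\|_2$, but not on $t$, $k$ or $\mu$.

Since $\|Z_L\|_2$ is $\Lambda$-Lipschitz, mollification gives a function between the indicators of $\{\|Z_L\|_2>5+Kvt\}$ and $\{\|Z_L\|_2>4+Kvt\}$, whose first three derivatives are bounded independently of $t$. The tuple in (11) is a linear combination of $O(N_k)$ independent terms $\tilde X_i-C$, with coefficients $O(N_k^{-1/2})$. Replacing these terms one at a time by Gaussians (Lindeberg's argument) changes the expectation of the function by $O(N_k^{-1/2})$.

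The increments $m_{k+1}-m_k$ are uncorrelated, with covariance $(N_k^{-1}-N_{k+1}^{-1})\operatorname{Cov}\tilde X_0$. So the resulting Gaussian tuple consists of independent copies of $H$, up to scalar factors $1+O(1/N_k)$. Lemma 4 now gives (12).

Take $t_k^2=2\log(6(k+1)^2/\delta)$ and sum (12) over $k\ge0$. For large $M_0$ the total is at most $2\delta/3$.

*IV: Path length.* With probability at least $1-\delta$ overall, we thus have $\zeta_k\le5+Kvt_k$ for all $k\ge0$. Summing (11) then gives
$$\sum_{i\ge k}\|\bar Y_{i+1}-\bar Y_i\|_2\le\alpha_k\Big(\kappa'+\frac5{L(1-s)}+Kvt_k\Big).$$
Set $Y_M=\bar Y_k$ for $M'+N_k\le M<M'+N_{k+1}$. For large $M_0$, we have $\alpha_k\le s^{-3}/\sqrt M$ and $t_k\le K\ell_M$ on this range. By (10),
$$V_M\le\beta_M:=(\kappa+Kv\ell_M)/\sqrt M.$$
The sequence $\beta_M$ is nonincreasing, so Lemma 2 gives a nested scheme satisfying (3).

If its set ever becomes empty, keep the last nonempty one. If the first set is empty, use $\mathcal P(\mathcal W)$, which is (1) with a large radius. Neither change affects the event in (3). ∎

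## IV. Lower bounds

We construct a potential that is dominated by the spectral norm and grows under GOE noise faster than a nested scheme can reduce it.

### A. A spectral potential

Split $(-1,1)$ into consecutive intervals $I_1,\dots,I_n$ of $\rho$-mass $1/n$. For $Y\in\mathbb S^n$ with eigenvalues $\lambda_1\le\dots\le\lambda_n$, let
$$F(Y)=\sum_{i=1}^na_i\lambda_i,\qquad a_i=\int_{I_i}h.$$
By Lemma 1(ii), the $a_i$ are nondecreasing, $a_{n+1-i}=-a_i$, and $\sum|a_i|\le1$. Hence $F(Y)=\max_O\operatorname{tr}(O\operatorname{diag}(a)O^\top Y)$, where $O$ ranges over orthogonal matrices. So $F$ is nonnegative, convex, positively homogeneous, and $1$-Lipschitz in spectral norm.

**Lemma 5.** *There are numbers $J_n\to\pi/2$ such that, for a GOE matrix $G$, all $Y\in\mathbb S^n$ and all $t\ge0$,*
$$\big(\mathbb E\,F(Y+\sqrt t\,G)\big)^2\ge F(Y)^2+J_n^2\,t.$$

*Proof.* Let $J_n=\sum_{i>j}\iint_{I_i\times I_j}q(x,y)/(x-y)$. Then $J_n\to\pi/2$, by (5) and dominated convergence.

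At a matrix with simple spectrum, $F$ is smooth. Second-order perturbation theory gives its Laplacian on $(\mathbb S^n,\|\cdot\|_F)$ as
$$\Delta F=\sum_{i>j}\frac{a_i-a_j}{\lambda_i-\lambda_j}.$$
Let $\lambda(x)=\lambda_i$ on $I_i$, so that $\int h\lambda=F$. Note that $\iint_{I_i\times I_j}q=(a_i-a_j)/n$. The Cauchy–Schwarz inequality and (5) give
$$J_n^2\le\Big(\sum_{i>j}\iint_{I_i\times I_j}\frac{q}{\lambda_i-\lambda_j}\Big)\Big(\iint_{x>y}q\,\frac{\lambda(x)-\lambda(y)}{(x-y)^2}\Big)\le\frac{\Delta F}n\cdot2F.$$

Since $F$ is convex, its distributional Laplacian is a nonnegative measure. It therefore dominates the pointwise expression, which is defined almost everywhere. Let $f(t)=\mathbb EF(Y+\sqrt t\,G)$. The generator of this heat flow is $\Delta/n$, so for $t>0$ Jensen's inequality yields
$$f'(t)\ge\mathbb E\frac{J_n^2}{2F(Y+\sqrt t\,G)}\ge\frac{J_n^2}{2f(t)}.$$
Integrating $(f^2)'\ge J_n^2$ proves the claim. ∎

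### B. From sets to balls

Inclusion of ambiguity sets is weaker than inclusion of matrix balls, because not every matrix is a moment matrix. Near $\mu_0$ it still limits the movement of the center.

**Lemma 6.** *In Example 1, suppose that $\mu\in\mathcal A_{\beta'}(\hat C')\subseteq\mathcal A_\beta(\hat C)$. If $\beta'$ and $\|C(\mu)-C(\mu_0)\|_2$ are small enough in terms of $n$ and $\gamma$, then $\|[\hat C']_m-[\hat C]_m\|_2\le\beta-\beta'$.*

*Proof.* Under $\mu_0$, the pair $(ww^\top,w)$ has nonsingular covariance on $\mathbb S^n\times\mathbb R^n$. Its mean is therefore interior to the convex hull of its support. So every matrix near $C(\mu_0)$ with last diagonal entry $\gamma^2$ is a moment matrix.

Let $P\in\mathbb S^n$ with $\|P\|_2\le\beta'$. Since $|\gamma^2-[\hat C']_c|\le\beta'$, the matrix $\hat C'+\operatorname{diag}(P,\gamma^2-[\hat C']_c)$ lies within $\beta'$ of $\hat C'$, and within $2\beta'$ of $C(\mu)$. It is thus the moment matrix of a member of $\mathcal A_{\beta'}(\hat C')$. By inclusion, $\|[\hat C']_m+P-[\hat C]_m\|_2\le\beta$. Maximizing over $P$ gives the result. ∎

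### C. Proof of Theorem 2

Part (iii) is proved in Appendix C. For (ii), choose $\bar\kappa<\pi$ and $s\in(0,1)$ with $\kappa<s^2\bar\kappa$. Put $\kappa'=\kappa/s$, and choose $L$ such that
$$L(1-s)(s\bar\kappa-\kappa')>2\kappa'+3.\tag{13}$$
Let $T=2s^{-2L-2}$. Fix $n$, and take a sequence of schemes with $M_0\to\infty$ whose worst-case probabilities in (4) tend to $p_n$.

*I: Gaussian limit.* Let $N=M_0/s^2$. For $0\le k\le L$ put
$$t_k=s^{-2k}-(1-s^2)\ge s^{2-2k},\qquad M_k=\lceil t_kN\rceil\in[M_0,TM_0].$$
With $\xi$ as in Example 1, define
$$S_k=\frac1{\sqrt N}\sum_{i<M_k}\xi_i,\qquad U_k=\sqrt{\frac Nn}\big([\hat C_{M_k}]_m-I\big),\qquad R_k=\sqrt{\frac Nn}\,\hat\beta_{M_k}.$$
Regard each $(U_k,R_k)$ as an element of the one-point compactification of $\mathbb S^n\times\mathbb R$. Under $\mu_0$, these variables converge jointly in law along a subsequence. In the limit law $\mathbb P_0$, the $S_k$ are the values of a GOE Brownian motion at the times $t_k$. The increments after step $k$ are independent of the $\sigma$-algebra $\mathcal F_k$ generated by $(S_j,U_j,R_j)_{j\le k}$, since independence is preserved by weak limits.

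For $\Theta\in\mathbb S^n$, let $\mu_\Theta$ have $\mu_0$-density proportional to $\exp(n\operatorname{tr}(\Theta\xi)/(2\sqrt N))$. Then $\mu_\Theta\in\mathcal U_n$ for large $N$, and $\sqrt N\,\mathbb E_{\mu_\Theta}\xi\to\Theta$. By Le Cam's third lemma [16, Thm. 6.6], the limit law $\mathbb P_\Theta$ under $\mu_\Theta$ has, on $\mathcal F_k$, the $\mathbb P_0$-density
$$\exp\Big(\frac n2\operatorname{tr}(\Theta S_k)-\frac n4t_k\|\Theta\|_F^2\Big).\tag{14}$$

By Lemma 6, the event in (4) under $\mu_\Theta$ implies
$$0\le R_k\le\kappa's^k,\qquad\|U_{k+1}-U_k\|_2\le R_k-R_{k+1},\qquad\|U_L-\Theta\|_2\le R_L,\tag{15}$$
up to a deterministic $o(1)$ in the last inequality. These conditions define a compact set of $(U,R)$. The portmanteau theorem therefore gives $p_n\le\mathbb P_\Theta[(15)]$ for every $\Theta$.

*II: A Gaussian prior.* Draw $\Theta$ as $(1-s^2)^{-1/2}$ times a GOE matrix. By (14), conditionally on $\mathcal F_k$, it equals $\Theta_k:=s^{2k}S_k$ plus $s^k$ times a GOE matrix. Gaussian conditioning then gives
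$$\Theta_{k+1}-\Theta_k=s^k\sqrt{1-s^2}\,G_k\quad(k<L),\qquad \Theta-\Theta_L=s^LG_L,$$
where each $G_k$ is a GOE matrix independent of $\mathcal F_k$. Let $Z_k=s^{-k}(\Theta_k-U_k)$, with $U_k=0$ at the point at infinity. Then
$$sZ_{k+1}=Z_k+\sqrt{1-s^2}\,G_k-s^{-k}(U_{k+1}-U_k).\tag{16}$$

*III: Growth of the potential.* By Lemma 5 and Cauchy–Schwarz, the conditional mean of $F(Z_k+\sqrt{1-s^2}\,G_k)$ given $\mathcal F_k$ is at least
$$\sqrt{F(Z_k)^2+J_n^2(1-s^2)}\ \ge\ sF(Z_k)+J_n(1-s^2)\ \ge\ sF(Z_k)+2J_ns(1-s).$$
Its conditional variance is at most $2/n$, by the Gaussian Poincaré inequality. Recall that $2J_n\to\pi>\bar\kappa$. So, with probability tending to one uniformly over schemes, we have $\|G_L\|_2\le3$ and
$$F\big(Z_k+\sqrt{1-s^2}\,G_k\big)\ge sF(Z_k)+s\bar\kappa(1-s)\qquad\forall k<L.$$

Suppose that (15) also holds. Applying $F$ to (16) and summing gives
$$sF(Z_L)\ge Ls\bar\kappa(1-s)-\sum_{k<L}s^{-k}(R_k-R_{k+1}).$$
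By summation by parts, the last sum is at most
$$R_0+(1-s)\sum_{k=1}^{L-1}s^{-k}R_k\le\kappa'\big(1+L(1-s)\big).$$
Then (13) gives $sF(Z_L)>\kappa'+3$. However, (15) also gives $F(Z_L)\le\|Z_L\|_2\le\kappa'+3$. Hence (15) has probability tending to zero, which proves (ii).

For (i), repeat I and II with $L=0$ and $\kappa'=\kappa/s<2$. Nestedness is then not used, and (15) implies $\|Z_0+G_0\|_2\le\kappa'$. By Anderson's lemma [16, Lem. 8.5], this has probability at most $\mathbb P[\|G_0\|_2\le\kappa']\to0$. ∎

## References

[1] P. Coppens and P. Patrinos, "Data-driven distributionally robust MPC for constrained stochastic systems," arXiv:2103.03006, 2021.

[2] A. S. Bandeira, M. T. Boedihardjo and R. van Handel, "Matrix concentration inequalities and free probability," *Invent. Math.*, vol. 234, 2023; arXiv:2108.06312.

[3] S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon, "Time-uniform, nonparametric, nonasymptotic confidence sequences," *Ann. Statist.*, vol. 49, 2021.

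[4] H. Wang and A. Ramdas, "Sharp matrix empirical Bernstein inequalities," arXiv:2411.09516, 2024.

[5] B. Chugg and A. Ramdas, "Closed-form empirical Bernstein confidence sequences for scalars and matrices," arXiv:2512.21300, 2025.

[6] K.-M. Aigner et al., "Data-driven distributionally robust optimization over time," arXiv:2304.05377, 2023.

[7] Y.-H. Li and W.-F. Tseng, "Regret lower bound for online learning of quantum states with logarithmic loss, with applications to quantum state tomography and confidence sequences for matrix means," arXiv:2610.21273, 2026.

[8] V. E. Beneš, L. A. Shepp and H. S. Witsenhausen, "Some solvable stochastic control problems," *Stochastics*, vol. 4, 1980.

[9] W. Gangbo, D. Jekel, K. Nam and A. Z. Palmer, "Large $n$-limit of matrix control problems and non-commutative controls," arXiv:2511.22804, 2025.

[10] C. Bertucci, P.-L. Lions and P. E. Souganidis, "Optimal control of the Dyson equation," arXiv:2610.06460, 2026.

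[11] C. Bertucci, M. Debbah, J.-M. Lasry and P.-L. Lions, "A spectral dominance approach to large random matrices," *J. Math. Pures Appl.*, vol. 164, 2022.

[12] G. Pisier, "Martingales with values in uniformly convex spaces," *Israel J. Math.*, vol. 20, 1975.

[13] G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices*. Cambridge Univ. Press, 2010.

[14] P. Biane, "On the free convolution with a semi-circular distribution," *Indiana Univ. Math. J.*, vol. 46, 1997.

[15] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, vol. 36, 1965.

[16] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge Univ. Press, 1998.

[17] M. Abramowitz and I. A. Stegun, *Handbook of Mathematical Functions*, 1964.

## Appendix

### A. Proof of Lemma 1

*(i)* Let $f_a(x)=\frac2{\pi a^2}\sqrt{[a^2-x^2]_+}$ be the semicircle density of radius $a$. Direct integration gives $\rho=\int_0^1f_a\,da$, with convergence in $L^2$. So $\rho$ is a probability density, and $\mathcal H\rho=\int_0^1\mathcal Hf_a\,da$.

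We have $\mathcal Hf_a(x)=2x/a^2$ for $0\le x\le a$, and $\mathcal Hf_a(x)=2/(x+\sqrt{x^2-a^2})$ for $x\ge a$. For $0<x\le1$ this gives
$$\mathcal H\rho(x)=\int_0^1\frac{2\,du}{1+\sqrt{1-u^2}}+\int_x^1\frac{2x}{a^2}\,da=(\pi-2)+(2-2x).$$
The same formulas show that $\mathcal H\rho$ is positive and decreasing on $[1,\infty)$. It is odd because $\rho$ is even.

*(ii)* We have $\rho'(y)=-\frac2\pi\sqrt{1-y^2}/y$. So on $(0,1)$, $\rho$ is positive and decreasing, while $h$ is positive and increasing. As $h/\rho$ is odd, it is nondecreasing. The identity $\int|h|=1$ is immediate.

For (5), first let $\lambda$ be a polynomial that is nondecreasing on $[-1,1]$. Put $P(x,y)=(\lambda(x)-\lambda(y))/(x-y)\ge0$. Then
$$\mathcal I:=\iint_{x>y}\frac{q(x,y)P(x,y)}{x-y}=\int\rho(y)\ \mathrm{p.v.}\!\int\frac{h(x)P(x,y)}{x-y}\,dx\,dy.\tag{17}$$
To see this, restrict both sides to $|x-y|>\eta$, where they agree by symmetry of $P$, and let $\eta\to0$. The left side converges monotonically. The right side converges because $P$ is a polynomial, $h\in L^{3/2}$, $\rho\in L^3$, and truncated Hilbert transforms converge in $L^{3/2}$.

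The Chebyshev polynomials satisfy [17, 22.13.3–4]
$$\mathrm{p.v.}\!\int_{-1}^1\frac{\mathsf T_m(x)\,dx}{(x-y)\sqrt{1-x^2}}=\pi\mathsf U_{m-1}(y),\qquad \mathrm{p.v.}\!\int_{-1}^1\frac{\sqrt{1-y^2}\,\mathsf U_{m-1}(y)}{y}\,dy=-\pi\mathsf T_m(0)$$
for $m\ge1$, and the first integral vanishes for $m=0$. Expand $x\lambda(x)=\sum_{m\ge0}c_m\mathsf T_m(x)$. Then
$$B(y):=\mathrm{p.v.}\!\int\frac{h(x)\lambda(x)}{x-y}\,dx=\frac\pi2\lambda(y)+\int h(x)P(x,y)\,dx=\frac\pi2\sum_{m\ge1}c_m\mathsf U_{m-1}(y).$$
Since $P/(x-y)=\lambda'(y)/(x-y)+\partial_yP$, the inner integral in (17) equals $B'(y)$. Integrating by parts against $B-B(0)$ gives
$$\mathcal I=\frac2\pi\int_{-1}^1\sqrt{1-y^2}\,\frac{B(y)-B(0)}y\,dy=-\pi\sum_{m\ge1}c_m\mathsf T_m(0)=\pi c_0=2\int h\lambda.$$
The third equality holds because $x\lambda(x)$ vanishes at zero.

Taking $\lambda(x)=x$ gives the first part of (5). For a general bounded nondecreasing $\lambda$, the Bernstein polynomials on $[-1,1]$ are nondecreasing, uniformly bounded, and converge to $\lambda$ almost everywhere. Fatou's lemma gives the second part. ∎

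### B. Theorem 1 without nestedness

Let $\sigma=1$, $2<\kappa'<\kappa$ and $\hat C_M=\bar C_M$. Put $\Sigma_M=M(\bar C_M-C(\mu))$ and $N_k=\lfloor M_0s^{-2k}\rfloor$. Let $H$ be centered Gaussian with the covariance of $X$. By [2, Cor. 2.2 and Lem. 2.5],
$$\mathbb E\|H\|_2\le2+Kv^{1/2}(\log d)^{3/4}$$
with $K$ universal. For small $\varepsilon$ this is below $\min(\kappa',3)$ by a fixed margin.

Gaussian concentration and the Lindeberg argument behind (12) now give
$$\mathbb P\big[\|\Sigma_{N_{k+1}}\|_2>(\kappa'+vt)\sqrt{N_{k+1}}\big]\le e^{-t^2/2}+O(N_k^{-1/2}).$$
Lindeberg's argument also gives $\mathbb E\|\Sigma_{N_{k+1}-N_k}\|_2\le3\sqrt{N_{k+1}-N_k}$ for large $M_0$. Since $\mathbb E\|\Sigma_M\|_2$ is nondecreasing in $M$, the inequalities of Markov and Ottaviani yield
$$\mathbb P\Big[\max_{N_k\le M\le N_{k+1}}\|\Sigma_M\|_2>x+6\sqrt{N_{k+1}-N_k}\Big]\le2\,\mathbb P\big[\|\Sigma_{N_{k+1}}\|_2>x\big].$$
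Choose $s$ with $(\kappa'+6\sqrt{1-s^2})/s<\kappa$. A union bound over $k$, with $t_k$ as in Section III-C, gives (3). ∎

### C. Accept/reject schemes

We prove Theorem 2(iii), using only $\mu=\mu_0$. Differentiation shows that
$$\kappa_\star=\min_{0<s<1}\frac{2\sqrt{1-s^2}}{s(1-s)},\tag{18}$$
with the minimum at $s=(\sqrt5-1)/2$. Fix $\kappa'$ with $\max(\kappa,2)<\kappa'<\kappa_\star$. Fix an integer $J$, and let $T=\kappa'^{\,2J}$.

By Donsker's theorem and time inversion, $\sqrt{M_0/n}\,([\bar C_M]_m-I)$ converges as $M_0\to\infty$ to a GOE Brownian motion $B(t)$, as a process in $t=M_0/M\in[1/T,1]$. Moreover, as $n\to\infty$,
$$\sup_{t,t'\in[0,1]}\Big|\,\|B(t)-B(t')\|_2-2\sqrt{|t-t'|}\,\Big|\to0\quad\text{in probability}.\tag{19}$$
On a finite grid this follows from $\|G\|_2\to2$, and Lévy's maximal inequality controls the oscillation between grid points. Below, $o(1)$ denotes terms that vanish in probability as $M_0\to\infty$ and then $n\to\infty$, uniformly over schemes.

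Assume the event in (4). We inspect the scheme at times $M^{(i)}$, starting from $M^{(0)}=M_0$. Let its center at time $M^{(i)}$ be the empirical moment last accepted, based on $M_0/x_i^2\le M^{(i)}$ samples. Define
$$R_i=\sqrt{M_0/n}\,\hat\beta_{M^{(i)}},\qquad M^{(i+1)}=\lfloor M_0\kappa'^{\,2}/R_i^2\rfloor,\qquad y_i=R_i/x_i,\qquad s_i=x_{i+1}/x_i.$$
The radius bound in (4) gives $M^{(i+1)}\ge M^{(i)}$, and hence $y_i/\kappa'\le s_i\le1$. Coverage and (19) give $R_i\ge2x_i-o(1)$, so $y_i\ge1$. By induction, $x_i\ge\kappa'^{-i}$ and $M^{(i)}\le TM_0$ for all $i\le J$. The radius bound also gives $y_0\le\kappa$ and
$$x_J\le R_J\le\kappa\,(\kappa/\kappa'+o(1))^J.\tag{20}$$

By Lemma 6 and (19), $R_{i+1}\le R_i-2x_i\sqrt{1-s_i^2}+o(1)$. Using $y_i\le\kappa's_i$ and (18), we obtain
$$y_{i+1}-y_i\le\frac{y_i(1-s_i)-2\sqrt{1-s_i^2}}{s_i}+o(1)\le-(\kappa_\star-\kappa')(1-s_i)+o(1).$$
Since $y_J\ge1$, summing gives $\sum_{i<J}(1-s_i)\le\kappa/(\kappa_\star-\kappa')$. Also $\log(1/s_i)\le\kappa'(1-s_i)$, because $s_i\ge1/\kappa'$. Therefore
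$$x_J\ge\exp\big(-\kappa\kappa'/(\kappa_\star-\kappa')\big).$$
For large $J$ this contradicts (20). So the event in (4) has probability tending to zero. ∎
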